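# A Universal Jury Theorem for Multiple Issues

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We consider $n$ independent voters and $m$ questions, each with a fixed number $k$ of alternatives. A voter is correct with probability equal to her competence and otherwise errs uniformly. Competences are drawn independently from an unknown distribution, which is arbitrary if $k\ge3$ and supported on $[1/2,1]$ if $k=2$. We study a rule with no parameters: choose the answer key whose voter scores are best explained by some competence distribution.

Our main theorem concerns the limit $m\to\infty$, where the distribution may vary arbitrarily with $m$. Whenever any rule, even one that knows the distribution, gets all but a vanishing fraction of the answers right, our rule does so with $1+\varepsilon$ times as many voters.

We also count the voters required. Let $D$ be the relative entropy between the score of a voter and the score of a random guesser. Any fixed accuracy strictly between $1/k$ and $1$ takes $\Theta(m/D)$ voters. For a class of electorates in which a small minority of experts is hidden among guessers, the best accuracy jumps from $1/k$ to $1$ at $n=(1+o(1))\,m\log k/D$. The rule enumerates all keys, so these results concern information rather than running time.

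## 2 Introduction

Condorcet's theorem says when a majority will find the truth on one issue. Voting on many issues can achieve more, because the ballots also carry evidence about who is reliable. Guo, Li and Wei [1] exploit this with a weighted majority that grades voters against its own earlier decisions. They analyze it for a fixed group of perfect experts and coin flippers, with the number of questions tending to infinity. Their simulations draw competences from a population distribution. There, the better update rule depends on the distribution, and performance collapses as the mean competence approaches $1/k$.

The distribution is no easier to observe than the individual competences. We therefore ask:

*Is there one rule that finds the truth for every electorate in which it can be found, and how large must the electorate be?*

We work in the model of [1], and also allow each voter to answer a random subset of the questions. For $k=2$ we assume that competences are at least $1/2$. For $k\ge3$ we make no competence assumption. There are three results.

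- **One rule suffices (Theorem 6).** As $m\to\infty$, not knowing the competence distribution costs at most a factor $1+\varepsilon$ in the number of voters needed for a vanishing fraction of errors. No relation is assumed between the distribution, the workload and the numbers of voters and questions.
- **One number measures an electorate (Theorem 4).** The rule's expected fraction of errors is $O(m/(nD))$ at every finite size. No rule does noticeably better than guessing when $nD/m$ is small.
- **Hidden minorities have an exact threshold (Theorem 7, Corollary 8).** Suppose that $o(\sqrt{nm})$ equally competent experts are mixed with guessers, and that the experts would suffice if we knew who they were. As $m\to\infty$, almost everything can be recovered above $nD=m\log k$, and nothing below it.

## 3 Related Work

Our model is the one-coin case of the model of Dawid and Skene [2]. Baharad et al. [3] brought the estimation of competences from voting records to social choice. Gao, Lu and Zhou [4] find the optimal error exponent, and attain it when there are enough questions to estimate every voter accurately.

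Karger, Oh and Shah [5] give an efficient method whose budget has optimal order in the worst case over crowds with a given value of $\mathbb E(2p-1)^2$, where $p$ is the competence. Ok et al. [6] show that belief propagation is Bayes optimal for sparse binary assignments. It must be given the competence distribution, and the number of answers per question must exceed a constant depending on that distribution. Schmidt and Zdeborová [7] compute the Bayes error for a known prior when $n$ and $m$ are proportional and competences lie within $O(n^{-1/2})$ of $1/2$.

In a Gaussian analogue with rare informative features, Jin, Ke and Wang [8] locate the recovery boundary at the level of exponents. Sharp constants and all-or-nothing transitions are known for sparse Gaussian matrix models with known priors [9, 10]. To our knowledge, no earlier result gives a single rule that reaches the recovery threshold within $1+o(1)$, or even within a constant factor, for all competence distributions and workloads.

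We borrow several ideas. Fitting a mixing distribution by maximum likelihood is due to Kiefer and Wolfowitz [11]. Competing with a decoder that knows the noise is the aim of universal decoding [12]. There the codebook can be designed, whereas here every string is a possible truth. Lemma 1 uses the eigenvalue comparison of Polyanskiy [13], who proved a binary inequality with a constant larger than $1$ and observed that parity forces this loss. We need the constant $1$, and obtain it by working within parity classes. Bounds like Lemma 3(ii) are known [14], and Theorem 7 uses a truncated second moment in the spirit of [9].

## 4 Model

The setting has the following parts.

- There are $m$ questions with $k\ge2$ alternatives each. A *key* is a vector in $[k]^m$, and the true key is $y$.
- There are $n$ voters. Their competences $p_i$ are independent draws from a distribution $\pi$ on $\Theta$. We take $\Theta=[0,1]$ if $k\ge3$. If $k=2$ we take $\Theta=[1/2,1]$, since without some restriction a key cannot be told from its opposite.
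- Each voter independently receives a uniformly random set of $r$ questions, where $1\le r\le m$. The setting of [1] is $r=m$.
- Independently on each of these questions, voter $i$ is correct with probability $p_i$. Otherwise she picks a uniformly random wrong alternative.
- The *error* of an output $\hat y$ is $\mathrm{err}=d(\hat y,y)/m$, where $d$ is Hamming distance. Rules are evaluated with $y$ uniformly random. Our rule is symmetric, so its guarantees hold for every fixed $y$.

The *score* $S_i(z)$ is the number of answers of voter $i$ that agree with the key $z$. A guesser's score has distribution $B=\mathrm{Bin}(r,1/k)$. Define
$$f_p(x)=(kp)^x\Big(\frac{k(1-p)}{k-1}\Big)^{r-x},\qquad x=0,\dots,r,$$
and let $\mathcal F$ be the compact convex set of all mixtures of the $f_p$ with $p\in\Theta$. The true score $S_i(y)$ has density $f=\int f_p\,d\pi(p)\in\mathcal F$ with respect to $B$. The **information per voter** is
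$$D=\mathbb E_B[f\log f]=\mathbb E_B\,\psi(f),\qquad \psi(t)=t\log t-t+1 .$$
We assume $D>0$, since otherwise the ballots are independent of $y$.

Let $U$ be the law of the data when everyone guesses, and put
$$L(z,g)=\prod_{i=1}^n g(S_i(z)).$$
The true law of the data has density $F=L(y,f)$ with respect to $U$. Logarithms are natural, $\mathrm{KL}$ is relative entropy, and $\mathrm{kl}(a,b)$ is its value for two Bernoulli laws. Throughout, $k$ is fixed, and $c,C$ denote positive constants depending only on $k$.

## 5 Our Algorithm

The **best-key rule** has three steps.

1. For every key $z$, grade all voters against $z$.
2. Fit a competence distribution to the resulting scores, and record
$$\Lambda(z)=\max_{g\in\mathcal F}\log L(z,g).$$
3. Output a key $\hat y$ maximizing $\Lambda$, breaking ties uniformly at random.

The value $\Lambda(z)$ measures the evidence that the voters are doing something other than guessing, if $z$ is the truth. It depends only on the histogram of scores. The rule never decides which voters are competent, and it can succeed when that decision is impossible.

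Step 2 is a concave maximization over a convex subset of $\mathbb R^{r+1}$. Step 1 visits $k^m$ keys, which is polynomial in $n$ only when $m=O(\log n)$.

## 6 Theoretical Analysis

We first bound the error at every finite size, then prove the main theorem, and finally compute an exact threshold. The proofs are in the appendix.

### 6.1 How Many Voters Are Needed

Grading against a wrong key acts as noise on the scores. Identify $[k]$ with $\mathbb Z_k$, and let $T_d$ average a function on $\mathbb Z_k^m$ over the Hamming sphere of radius $d$ about each point. Norms and inner products refer to uniform probability measures.

**Lemma 1.** *There is $c_0=c_0(k)\in(0,1/2]$ with the following property. Let $0<\delta\le d/m\le1$ and $q=2-c_0\delta$. If $k\ge3$, then all real functions $h,h'$ satisfy*
$$|\langle h,T_dh'\rangle|\le\|h\|_q\|h'\|_q .$$
*If $k=2$ and $d<m/2$, the same holds for $h$ and $h'$ defined on parity classes whose parities differ by $d$, with the uniform measures on those classes.*

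Call a key $z$ *opposed* if $k=2$ and $d(y,z)\ge m/2$. The next lemma limits the support that one voter can give to a wrong key.

**Lemma 2.** *Let $d(y,z)\ge\delta m>0$ and $\eta=c_0\delta/36$. For every $g\in\mathcal F$,*
$$\mathbb E\big[g(S_1(z))^{1/2}f(S_1(y))^{\eta-1/2}\big]\le1. \tag{1}$$
*If $z$ is not opposed, (1) holds for every $g\ge0$ with $\mathbb E_Bg=1$. If $z$ is opposed, then $\mathbb E\,g(S_1(z))\le1$ for every $g\in\mathcal F$.*

With $\eta=0$, inequality (1) is just Cauchy–Schwarz. Its content is that $\eta$ can be positive and independent of $\pi$, $r$ and $m$. We also need to control the fluctuations of histograms.

**Lemma 3.** *Let $N=(N_x)$ count $n$ independent samples from a law $Q$ on $M$ points. Put $R=N/n$, $j_x=\lceil\sqrt{N_x}\rceil$ and $Q_j(x)=j_x^2/|j|^2$. For every $u>0$:*

*(i) $n\,\mathrm{KL}(R\|Q_j)\le2M$.*

*(ii) $\mathbb P(n\,\mathrm{KL}(R\|Q)>u)\le10^Me^{-u/2}$.*

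*(iii) If $n\,\mathrm{KL}(R\|Q)\le u$, then $j$ lies in a deterministic set of size at most $10^Me^u$.*

**Theorem 4.** *The following hold for all $n,m,r$ and all $\pi$ on $\Theta$.*

*(a) The expected accuracy $a=1-\mathbb E\,\mathrm{err}$ of any rule, even one that knows $\pi$, satisfies $\mathrm{kl}(a,1/k)\le nD/m$.*

*(b) For all $\delta\in(0,1]$ and $t>0$, the best-key rule satisfies*
$$\mathbb P\big(\mathrm{err}\ge\delta,\ \Lambda(\hat y)\ge t\big)\le e^{Cm-c\delta t}.$$

*(c) The best-key rule satisfies*
$$\mathbb P(\mathrm{err}\ge\delta)\le e^{-cnD/r}+e^{Cm-c\delta nD},\qquad \mathbb E\,\mathrm{err}\le\frac{Cm}{nD}.$$

*Parts (b) and (c) also hold for fixed competences $p_1,\dots,p_n\in\Theta$, with $\pi$ their empirical distribution.*

Thus any fixed accuracy in $(1/k,1)$ takes $\Theta(m/D)$ voters, with constants depending only on $k$ and that accuracy. Part (b) gives a guarantee in terms of the observable value $\Lambda(\hat y)$, so it can be used without knowing $D$.

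### 6.2 Optimality of our Algorithm

A constant factor in $n$ can separate complete failure from complete success, as Section 6.3 will show. To remove that factor, we must show that fitting $\pi$ adds only $o(m)$ to a log-likelihood. Counting parameters is not enough, because $\mathcal F$ has dimension $m$ when $r=m$. We use instead the fact that the second differences of every $g\in\mathcal F$ form a log-convex sequence.

**Lemma 5.** *For all large $m$, all $r\le m$ and all $n$, there is a set $\mathcal G\subset\mathcal F$ with $\log|\mathcal G|\le Cm^{0.95}\log m$ and the following property. If the score histogram $R$ of a key $z$ satisfies $n\,\mathrm{KL}(R\|B)\le m\log m$, then*
$$\Lambda(z)\le\max_{g\in\mathcal G}\log L(z,g)+Cm^{3/4}\log m .$$

Both bounds are independent of $n$. This leads to our main result.

**Theorem 6 (universal jury theorem).** *Fix $k\ge2$ and $\varepsilon>0$. Let $m\to\infty$, and let $r$, $n_0$ and the distribution $\pi$ on $\Theta$ depend arbitrarily on $m$. Suppose that some rule, which may know $\pi$, achieves $\mathbb E\,\mathrm{err}\to0$ with $n_0$ voters. Then the best-key rule achieves $\mathbb E\,\mathrm{err}\to0$ with any $n\ge(1+\varepsilon)n_0$ voters.*

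### 6.3 The Threshold for a Hidden Minority

The true key has entropy $m\log k$, and each ballot supplies information $D$. In general, different ballots repeat some of the same information. We now identify electorates in which asymptotically none is wasted.

Call a sequence of electorates **hidden** if $D\to0$ and

- **(A)** $\mathbb E_B|f-1|=o(\sqrt D)$;
- **(B)** $\mathbb E_B[\psi(f);\,f>D^{-\tau}]=o(D)$ for every fixed $\tau>0$.

Condition (A) says that the information comes from rare scores. Condition (B) says that little of it comes from scores that single out a voter overwhelmingly.

**Theorem 7.** *Let $m\to\infty$ along a hidden sequence, and fix $\varepsilon\in(0,1)$.*

*(a) If $nD\ge(1+\varepsilon)m\log k$, the expected accuracy of the best-key rule tends to $1$.*

*(b) If $nD\le(1-\varepsilon)m\log k$, the expected accuracy of every rule tends to $1/k$.*

This applies to a random version of the experts-and-guessers population of [1], with experts of any competence.

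**Corollary 8.** *Let each voter have competence $p\in\Theta$ with probability $s/n$, and competence $1/k$ otherwise. Let $m\to\infty$, and let $n,s,p,r$ vary subject to*
$$s=o(\sqrt{nm})\qquad\text{and}\qquad \frac{sr}{m}\,\mathrm{kl}(p,1/k)\to\infty .$$
*Then both conclusions of Theorem 7 hold.*

The second condition says that the experts, if identified, would supply unbounded information per question.

## 7 Examples

We use two facts about $D$. First, $D/r$ is nondecreasing in $r$ for fixed $\pi$. Indeed, $r\log k-D$ is the entropy of $r$ exchangeable answers, and their entropy per answer is nonincreasing.

Second, in the setting of Corollary 8, put $\alpha=s/n$ and $\kappa=\mathrm{kl}(p,1/k)$. Then $\alpha r\kappa-D$ is the mutual information between a voter's type and her score. This is at most the entropy of the type, so
$$D\ge\alpha r\kappa-\alpha\log(e/\alpha). \tag{2}$$

### 7.1 Perfect Experts

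Take $p=1$, $r=m$ and $s=n^\beta$ with fixed $0<\beta<1/2$, and define
$$m^*=\log_k\Big(\frac{2n}{s^2}\log\frac n{s^2}\Big).$$
Here $f(m)=1-\alpha+\alpha k^m$, and $f=1-\alpha$ elsewhere. For $m=m^*+O(1)$ this gives
$$nD\sim \frac{s^2k^m}{2n}\sim k^{m-m^*}m\log k.$$
Fix $\gamma>0$ and let $n,m\to\infty$. By Corollary 8 and the monotonicity of $D/r$, our rule's accuracy tends to $1$ if $m\ge m^*+\gamma$. Every rule's accuracy tends to $1/k$ if $m\le m^*-\gamma$.

Near $m^*$, the number of guessers with perfect ballots has order $s^2/\log n$, far more than $s$. The answers therefore become recoverable well before the experts can be identified, which is the event studied in [1, Theorem 1].

### 7.2 Mean Competence Below Chance

Fix $k\ge3$ and any $\pi$ other than the point mass at $1/k$. The distribution of the score on two questions determines the mean and variance of $\pi$, so $D>0$ when $r=2$. By monotonicity and Theorem 4, the expected error is $O_\pi(1/n)$, uniformly over $r=m\ge2$.

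This includes $\pi=\mathrm{Beta}(3,10)$ with $k=4$, where both majority and the beta-binomial update perform poorly in [1]. The barrier at mean competence $1/k$ is therefore not a limit on what a large electorate can reveal.

### 7.3 Small Workloads

Take $k=2$ and a small fraction $\alpha$ of experts with fixed competence $p>1/2$. If $r\ge2\log(e/\alpha)/\kappa$, then (2) gives $D\ge\alpha r\kappa/2$. Any fixed error level is then reached with $O(1/\alpha)$ answers per question.

At that budget, the spectral condition in [5] requires $r=\Omega(1/\alpha)$. A workload of order $\log(1/\alpha)$ is thus statistically sufficient, although our rule lacks the computational efficiency of theirs.

## 8 Conclusion

In the one-coin model with many questions, and with competences at least $1/2$ in the binary case, the best-key rule reaches vanishing error with essentially as few voters as any rule tailored to the electorate. The ratio $m/D$ gives the number of voters needed for fixed accuracy up to constants. For hidden electorates, $m\log k/D$ gives the threshold exactly.

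We have not proved $1+o(1)$ optimality for a fixed positive error level, or for getting every answer right. It also remains to determine how closely efficient rules can approach these thresholds, and to treat questions of unequal difficulty.

## 10 Appendix

We use three classical inequalities. Let $\Pi_t$ be the operator that multiplies each character of $\mathbb Z_k^m$ with support size $\ell$ by $e^{-t\ell}$.

- **Bonami's inequality** [15]. If $k=2$, $q>1$ and $q'-1=e^{2t}(q-1)$ with $t\ge0$, then $\|\Pi_th\|_{q'}\le\|h\|_q$.
- **Hypercontractivity for general $k$** [16]. There is $a_k>0$, independent of $m$, such that $\|\Pi_th\|_2\le\|h\|_{1+e^{-a_kt}}$ for all $t\ge0$.
- **Maclaurin's inequality.** If $a_1,\dots,a_m\ge0$ and $I$ is a uniformly random $\ell$-subset of $[m]$, then $\mathbb E\prod_{j\in I}a_j\le(\frac1m\sum_ja_j)^\ell$.

We also use the bound $\sum_x(\sqrt{R(x)}-\sqrt{Q(x)})^2\le\mathrm{KL}(R\|Q)$.

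### 10.1 Proof of Lemma 1

*Proof.* A character with support $I$ of size $\ell$ is an eigenfunction of $T_d$, with eigenvalue
$$\lambda_I=\mathbb E\,\big(-1/(k-1)\big)^{|I\cap J|},$$
where $J$ is a uniformly random $d$-set. By symmetry, we may instead fix $J$ and take $I$ uniformly random.

If $k\ge3$, Maclaurin's inequality gives $|\lambda_I|\le(1-d/(2m))^\ell\le e^{-\delta\ell/2}$. By Parseval and Cauchy–Schwarz,
$$|\langle h,T_dh'\rangle|\le\|\Pi_{\delta/4}h\|_2\|\Pi_{\delta/4}h'\|_2.$$
Hypercontractivity finishes this case, since $1+e^{-a_k\delta/4}\le2-c_0\delta$ for small $c_0$.

Now let $k=2$ and $d<m/2$, so that $m\ge3$. We claim that
$$|\lambda_I|\le e^{-\delta\min(\ell,m-\ell)/6}. \tag{3}$$
Complementing $I$ preserves $|\lambda_I|$, so assume $1\le\ell\le m/2$. Generate $I$ by drawing $\ell$ disjoint ordered pairs at random and then choosing a random member of each pair. If some pair has exactly one member in $J$, the conditional mean of $(-1)^{|I\cap J|}$ is zero. Hence $|\lambda_I|$ is at most the probability that no pair is split by $J$.

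Reveal the first members of the first $\ell'=\lceil\ell/2\rceil$ pairs, and suppose that $H$ of them lie in $J$. Their $H$ partners all lie in $J$ with probability at most
$$\Big(\frac{d-H}{m-\ell'}\Big)^H\le(2/3)^H,$$
because $m-\ell'\ge3m/4-1/2$, and $d-H\le m/2-1$ when $H\ge1$. Maclaurin's inequality gives $\mathbb E(2/3)^H\le(1-\delta/3)^{\ell'}$, which proves (3).

Translate both parity classes to the even-weight subgroup $\Gamma$. Its characters are indexed by the pairs $\{I,I^c\}$. The bilinear form is diagonal in this basis, with coefficients $\pm\lambda_I$.

Deleting coordinate $i$ identifies $\Gamma$ with $\mathbb Z_2^{m-1}$. Under this identification, the character $\{I,I^c\}$ has support size $\ell$ if $i\notin I$, and $m-\ell$ otherwise. Let $\Pi^{(i)}_t$ be the corresponding noise operator on $\Gamma$, and put
$$\Pi=\prod_{i=1}^m\Pi^{(i)}_{t/m},\qquad t=\delta/24.$$
The eigenvalues of $\Pi$ are $e^{-2t\ell(m-\ell)/m}$, and their squares are at least the right side of (3). Therefore $|\langle h,T_dh'\rangle|\le\|\Pi h\|_2\|\Pi h'\|_2$. Applying Bonami's inequality $m$ times gives $\|\Pi h\|_2\le\|h\|_{1+e^{-2t}}$, and this exponent is at most $2-c_0\delta$ for small $c_0$. □

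### 10.2 Proof of Lemma 2

*Proof.* Take $y=0$ and put $d=d(y,z)$. Regard a function of the score as a function on $\mathbb Z_k^m$, by applying it to the number of zeros among the first $r$ coordinates.

Under $U$, the joint law of $S_1(y)$ and $S_1(z)$ depends on $z$ only through $d$. We may therefore take $z$ uniform on the sphere of radius $d$, and then fix the voter's questions to be the first $r$. This gives
$$\mathbb E_U\big[h(S_1(y))\,h'(S_1(z))\big]=\langle h,T_dh'\rangle. \tag{4}$$
So the left side of (1) equals $\langle f^{1/2+\eta},T_dg^{1/2}\rangle$. With $q$ as in Lemma 1, define $\eta'$ by $q(1/2+\eta)=1-\eta'$. Then $16\eta\le\eta'\le1/4$.

**Case $k\ge3$.** Jensen's inequality gives $\|f^{1/2+\eta}\|_q\le1$ and $\|g^{1/2}\|_q\le1$. Now apply Lemma 1.

**Case $k=2$, $d<m/2$.** Put $\theta=2p-1\in[0,1]$. The means of $f$ on the even and odd classes are $u_\pm=1\pm\beta$, where $\beta=0$ if $r<m$ and $\beta=\mathbb E_\pi\theta^m$ if $r=m$. Let $\phi=f/u_\pm$ on each class, omitting a class on which $f$ vanishes.

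Apply Lemma 1 on each class, and then Cauchy–Schwarz over the two classes. Since $\mathbb E_Bg=1$ and $2/q\ge1$, the square of the left side of (1) is at most
$$\frac12\sum_\pm\big(\mathbb E_\pm f^{1-\eta'}\big)^{2/q}\le\frac12\sum_\pm u_\pm^{1+2\eta}\,\mathbb E_\pm\phi^{1-\eta'}. \tag{5}$$
Both expectations on the right are at most $1$. This settles the case $\beta=0$.

Otherwise $r=m$. On the even class, the sign $(-1)^{w_1}$ of the first coordinate has mean zero under the uniform law. Under the density $\phi$ its mean is
$$\frac{\mathbb E\theta+\mathbb E\theta^{m-1}}{1+\beta}\ge\beta.$$
Hence $\beta\le\mathbb E_+|\phi-1|\le2(\mathbb E_+(\sqrt\phi-1)^2)^{1/2}$. Convexity of $a\mapsto\mathbb E_+\phi^a$ on $[1/2,1]$ now gives
$$\mathbb E_+\phi^{1-\eta'}\le1-\eta'\,\mathbb E_+(\sqrt\phi-1)^2\le1-\eta'\beta^2/4.$$
Jensen's inequality with weights $u_\pm/2$ gives $\frac12\sum_\pm u_\pm^{1+2\eta}\le(1+\beta^2)^{2\eta}\le1+2\eta\beta^2$. Since $u_+\ge1$, the right side of (5) is at most $1+2\eta\beta^2-\eta'\beta^2/8\le1$.

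**Case $k=2$, $d\ge m/2$.** Let the voter have competence $p$, and let $g=f_{p'}$. Put $\theta=2p-1$ and $\theta'=2p'-1$. Given her questions, the mean of $g(S_1(z))$ is a product over those questions. The factor is $1+\theta\theta'$ where $y$ and $z$ agree, and $1-\theta\theta'$ elsewhere. Maclaurin's inequality gives
$$\mathbb E\,g(S_1(z))\le\big(1+\theta\theta'(1-2d/m)\big)^r\le1.$$
This extends to mixtures over $p$ and $p'$. By Cauchy–Schwarz, the left side of (1) is then at most $(\mathbb E_Bf^{2\eta})^{1/2}\le1$. □

### 10.3 Proof of Lemma 3

*Proof.* Restrict to the support of $Q$, and put $\mu=nQ$. For $t\ge1$ we have $t^2-1-2\log t\le2(t-1)^2$. Taking $t=j_x/\sqrt{N_x}$ when $N_x>0$ gives
$$\sum_x\big[N_x\log(N_x/j_x^2)-N_x+j_x^2\big]\le2M. \tag{6}$$
Part (i) follows because $n\log(|j|^2/n)\le|j|^2-n$.

Inequality (6) also gives
$$e^{n\mathrm{KL}(R\|Q)/2}\le e^M\sum_{v\in\mathbb Z_{\ge0}^M}e^{(n-|v|^2)/2}\prod_x\big(v_x/\sqrt{\mu_x}\big)^{N_x},$$
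since the term $v=j$ alone is large enough. The product has mean $(v\cdot\sqrt\mu/n)^n\le e^{v\cdot\sqrt\mu-n}$. So the right side has mean at most
$$e^M\sum_ve^{-|v-\sqrt\mu|^2/2}\le\big(e(1+\sqrt{2\pi})\big)^M\le10^M. \tag{7}$$
Markov's inequality proves (ii).

If $n\,\mathrm{KL}(R\|Q)\le u$, then $|\sqrt N-\sqrt\mu|^2\le u$, and so $|j-\sqrt\mu|^2\le2u+2M$. By (7), at most $10^Me^u$ nonnegative integer vectors satisfy this. □

### 10.4 Proof of Theorem 4

*Proof.* **(a)** Let $Y$ be the uniform true key and $X$ the data. Then $I(Y;X)\le\mathbb E\log F=nD$. The coordinates of $Y$ are independent, so data processing and convexity give
$$I(Y;X)\ge\sum_jI(Y_j;\hat y_j)\ge\sum_j\mathrm{kl}\big(\mathbb P(\hat y_j=Y_j),1/k\big)\ge m\,\mathrm{kl}(a,1/k).$$

**(b)** Fix $z$ with $d(y,z)\ge\delta m$, and consider the event that $\hat y=z$ and $\Lambda(z)\ge t$. On this event, $\Lambda(z)\ge\Lambda(y)\ge\log F$.

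Let $Q$ be the law of $S_1(z)$ and $R$ the score histogram of $z$. Apply Lemma 3 with $M=r+1$ and $u=\eta t/2$. Outside an event of probability at most $10^Me^{-u/2}$, we have $n\,\mathrm{KL}(R\|Q)\le u$. Assume this holds.

If $z$ is opposed, then every $g\in\mathcal F$ satisfies
$$\log L(z,g)\le n\,\mathrm{KL}(R\|Q)+n\log\mathbb E_Qg\le u<t,$$
by Jensen's inequality and Lemma 2. So the event cannot occur.

If $z$ is not opposed, put $g_j=Q_j/B$. Since $\Lambda(z)\le n\,\mathrm{KL}(R\|B)$, Lemma 3(i) gives $\log L(z,g_j)\ge\Lambda(z)-2M$. On our event, therefore,
$$L(z,g_j)^{1/2}F^{\eta-1/2}\ge e^{\eta\Lambda(z)-M}\ge e^{\eta t-M}.$$
For each deterministic $j$, the left side has mean at most $1$ by Lemma 2. Markov's inequality and Lemma 3(iii) bound the probability by $10^Me^{M-\eta t/2}$. Summing over at most $k^m$ keys proves (b).

**(c)** Put $\lambda=1/(2r)$, and note that $f\le k^r$. The function $(1-\lambda)t+\lambda-t^{1-\lambda}$ vanishes together with its derivative at $t=1$, as does $\psi$. On $(0,k^r]$, its second derivative is at least $\frac{\lambda}{2\sqrt k}\psi''(t)$. Hence
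$$\mathbb E\,f(S_1(y))^{-\lambda}=\mathbb E_Bf^{1-\lambda}\le1-\frac{\lambda D}{2\sqrt k}.$$
Markov's inequality gives
$$\mathbb P\Big(\log F\le \frac{nD}{4\sqrt k}\Big)\le e^{-nD/(8r\sqrt k)}.$$
Since $\Lambda(\hat y)\ge\log F$, part (b) yields the tail bound. Integrating its minimum with $1$ over $\delta\in(0,1]$ yields the bound on the mean.

Finally, (b), (c) and Lemma 3 use the distribution of the voters only to bound means of products $\prod_iv(X_i)$, where $X_i$ is ballot $i$ and $v\ge0$. For fixed competences, the AM–GM inequality bounds each such mean by its value under independent draws from their empirical distribution. □

### 10.5 Proof of Lemma 5

*Proof.* Put $V=m\log m$, $h^2=\min(4V/n,2)$ and
$$\mathcal C=\{g\in\mathcal F:\ g\ge1/m,\ \mathbb E_B(\sqrt g-1)^2\le h^2\}.$$

**Reduction to $\mathcal C$.** Let $\hat g$ attain $\Lambda(z)$. Since $1\in\mathcal F$, we have $0\le\Lambda(z)\le V$. Also,
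$$n\,\mathrm{KL}(R\|\hat gB)=n\,\mathrm{KL}(R\|B)-\Lambda(z)\le V.$$
The triangle inequality for square roots of densities gives $\mathbb E_B(\sqrt{\hat g}-1)^2\le h^2$. By convexity, $g=(1-1/m)\hat g+1/m$ lies in $\mathcal C$. By concavity of the logarithm, $\log L(z,g)\ge\Lambda(z)-V/m$. It therefore suffices to approximate the members of $\mathcal C$.

**Shape of a member.** Fix $g\in\mathcal C$, and let $\Delta(x)=g(x-1)-2g(x)+g(x+1)$ for $1\le x\le r-1$. For $0<p<1$, the second differences of $f_p$ form a nonnegative geometric sequence. By continuity in $p$ and Cauchy–Schwarz,
$$\Delta\ge0,\qquad \Delta(x)^2\le\Delta(x-1)\Delta(x+1). \tag{8}$$
Moreover, $\mathbb E_B|g-1|\le2h$ and $B(x)\ge k^{-r}$, so $|g-1|\le2hk^r$ everywhere.

Let $a=g(x_0)\le1$ be the minimum of $g$. We claim that
$$1-a\le Ch\sqrt m. \tag{9}$$
For bounded $r$, this follows from the last bound. For large $r$, consider the three intervals $r/k+[i\sqrt r,(i+1)\sqrt r]$ with $i=-2,0,2$. By the central limit theorem, each has $B$-mass at least $c$. So each contains a point where $|g-1|\le Ch$.

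The lines through consecutive pairs of these three points have slope $O(h/\sqrt r)$. A convex function lies above a secant outside the interval between its two points. Thus at every $x$ the function $g$ lies above at least one of the two lines, which proves (9).

**Encoding.** Call the following nonnegative numbers the *parameters* of $g$: all the $\Delta(x)$, the values $g(x_0\pm1)-a$ where defined, and $1-a$. Each is at most $8hk^r$. For $x>x_0$,
$$g(x)-a=(x-x_0)\big(g(x_0+1)-a\big)+\sum_{x_0<x'<x}(x-x')\Delta(x'), \tag{10}$$
and a symmetric formula holds for $x<x_0$. The coefficients are nonnegative and sum to at most $m^2$.

Put $\sigma=h/m^3$ and $\gamma=m^{-3/4}$. We record $x_0$ exactly. We record $\log a$, and $\log(1+v/\sigma)$ for each parameter $v$, to accuracy $O(\gamma)$. Each of these numbers has size $O(m)$, so any one of them costs $O(\log m)$ bits.

Only the sequence $w(x)=\log(1+\Delta(x)/\sigma)$ needs compression. It is convex by (8) and Cauchy–Schwarz. Keep all points within $m^{0.95}$ of either end. On the remaining range, if there is one, the increments of $w$ are nondecreasing and have size $O(m^{0.05})$.

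Cut this range into $O(m^{0.95})$ intervals of length at most $\lceil m^{0.05}\rceil$. The increments vary by more than $m^{-0.8}$ on only $O(m^{0.85})$ of them. Keep every point of those intervals, and keep the endpoints of all the others. Linear interpolation between the $O(m^{0.95})$ kept points reproduces $w$ to within $O(\gamma)$.

Recording the positions and rounded values of the kept points takes $O(m^{0.95}\log m)$ bits. Let $\mathcal G$ contain one member of $\mathcal C$ for each record that occurs.

**Accuracy.** Let $g'\in\mathcal G$ have the same record as $g$, and let $a'$ be its minimum. Corresponding parameters satisfy $|v-v'|\le C\gamma(v'+\sigma)$. Also, $|a-a'|\le C\gamma\min(a',1-a'+\sigma)$. By (10),
$$|(g-a)-(g'-a')|\le C\gamma(g'-a'+h/m).$$
Together with $g'\ge1/m$ and (9), these bounds give
$$|g-g'|\le C\gamma\min\big(g',\ |g'-1|+h\sqrt m\big).$$
Put $\xi=g/g'-1$, so that $|\xi|\le C\gamma$. Use the first term of the minimum where $g'<1/4$, and the second term elsewhere. This gives
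$$g'\xi^2\le C\gamma^2\big((\sqrt{g'}-1)^2+mh^2\big).$$

Let $N=nR$ and $\mu=ng'B$. Then $\sum_x\mu_x\xi(x)=0$ and $\sum_x\mu_x\xi(x)^2\le C\gamma^2mV$. The triangle inequality gives $|\sqrt N-\sqrt\mu|\le3\sqrt V$. Using $N-\mu=(\sqrt N-\sqrt\mu)^2+2\sqrt\mu(\sqrt N-\sqrt\mu)$ and Cauchy–Schwarz, we obtain
$$\log\frac{L(z,g)}{L(z,g')}\le\sum_x(N_x-\mu_x)\xi(x)\le C\gamma V+C\gamma\sqrt m\,V\le Cm^{3/4}\log m.$$
□

### 10.6 Proof of Theorem 6

*Proof.* By Theorem 4(c) and passage to subsequences, we may assume $nD=O(m)$. Fix $\delta\in(0,1]$, take $\eta$ from Lemma 2, and call $z$ *far* if $d(y,z)\ge\delta m$. Let the true key be uniform. Take $\mathcal G$ from Lemma 5 and add the constant function $1$ to it.

For a set $A$ of voters, write $X_A$, $L_A$ and $F_A$ for the data and the products restricted to $A$. We write $o_P(m)$ for a quantity that tends to zero in probability after division by $m$.

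**Step 1: using the competing rule.** Let $|A|\ge n_0$. Applying Fano's inequality to each question gives $H(Y\mid X_A)=o(m)$. Put $W_A(g)=\sum_zL_A(z,g)$. The posterior probability of the true key is $F_A/W_A(f)$. So $\log(W_A(f)/F_A)$ is nonnegative and has mean $o(m)$.

The marginal density of $X_A$ with respect to $U$ is $k^{-m}W_A(f)$. It follows that $\mathbb E[W_A(g)/W_A(f)]\le1$ for every $g\in\mathcal G$. Since $\log|\mathcal G|=o(m)$, Markov's inequality gives
$$\log\sum_{g\in\mathcal G}\frac{W_A(g)}{F_A}\le o_P(m). \tag{11}$$
Taking all voters and keeping only the term $g=1$ shows that
$$\log F\ge m\log k-o_P(m). \tag{12}$$

**Step 2: using the extra voters.** Partition the voters into $b=\lceil1+1/\varepsilon\rceil$ blocks, possibly empty, each of size at most $n-n_0$. For a block $A$, consider
$$Z_A=\sum_{z\text{ far}}\ \sum_{g\in\mathcal G}\frac{L_{A^c}(z,g)}{F_{A^c}}\Big(\frac{L_A(z,g)}{F_A}\Big)^{1/2}F_A^{\eta}.$$
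Condition on the true key and on $X_{A^c}$. By Lemma 2, the conditional mean of $Z_A$ is at most $\sum_gW_{A^c}(g)/F_{A^c}$. Since $|A^c|\ge n_0$, Markov's inequality and (11) give $\log Z_A\le o_P(m)$.

Each summand is at most $Z_A$. Multiply these bounds over the $b$ blocks. Every voter lies in one block and in $b-1$ complements, so
$$\Big(b-\frac12\Big)\log\frac{L(z,g)}F+\eta\log F\le o_P(m),$$
simultaneously for all far $z$ and all $g\in\mathcal G$. By (12),
$$\max_{z\text{ far}}\max_{g\in\mathcal G}\log L(z,g)\le\log F-\frac\eta b\,m\log k+o_P(m). \tag{13}$$

**Step 3: returning to $\mathcal F$.** Let $V=m\log m$, and let $E$ be the event that the histogram of some key has $n\,\mathrm{KL}(R\|B)>V$. Lemma 3(ii) gives $U(E)\le k^m10^{m+1}e^{-V/2}$. Since $\mathbb E[1/F]\le1$, we have $\mathbb E(\log F)_+\le nD+1$. Therefore
$$\mathbb P(E)\le\mathbb P(\log F>V/4)+e^{V/4}U(E)\le\frac{4(nD+1)}V+k^m10^{m+1}e^{-V/4}\to0.$$
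Outside $E$, Lemma 5 applies to every key. Combining it with (13), we find that with probability tending to $1$, every far key has $\Lambda(z)<\log F\le\Lambda(y)$. Thus $\mathbb P(\mathrm{err}\ge\delta)\to0$ for every fixed $\delta$. □

### 10.7 Proof of Theorem 7

*Proof.* We first prove a claim about rules that know $\pi$.

**Claim.** *Fix $t\in[0,1)$ and $\gamma>0$, and suppose that $nD/(m\log k)\to1-t+\gamma$. If the answers to the first $\lfloor tm\rfloor$ questions are revealed, then some rule has $\mathbb E\,\mathrm{err}\to0$.*

Choose $K\to\infty$ such that
$$\log K=o\big(\min(m,\log(1/D))\big),\qquad \mathbb E_B[\psi(f);f>K]=o(D).$$
When $D\ge k^{-m}$, condition (B) lets us take $K=D^{-\tau}$ with $\tau\to0$ slowly. When $D<k^{-m}$, we have $\psi(f)\le Dk^r<1$ everywhere. Then $f\le3$, and any slowly growing $K$ will do.

Put $f_0=\min(f,K)$ and $u=f_0-1$. For each fixed $q\in(1,2)$, Hölder's inequality and condition (A) give
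$$\mathbb E_B[|u|^q;|u|\le1]\le(\mathbb E_B|u|)^{2-q}\big(\mathbb E_B[u^2;|u|\le1]\big)^{q-1}=o(D^{q/2}).$$
Here we used $\psi(v)\ge c(v-1)^2$ on $[0,2]$. Since $\psi(v)\ge cv$ for $v\ge2$, we also have $\mathbb E_B[u^q;u>1]\le CKD=o(D^{q/2})$. Thus $\|u\|_q^2=o(D)$.

Fix $\delta>0$ and let $d=d(y,z)\ge\delta m$. If $z$ is not opposed, Lemma 1 gives $\langle u,T_du\rangle\le4\|u\|_q^2$. The factor $4$ covers the passage to parity classes when $k=2$. Since $\mathbb E_Bu\le0$, it follows that
$$\langle f_0,T_df_0\rangle\le1+o(D), \tag{14}$$
uniformly in $d$. If $z$ is opposed, (14) also holds, because $\langle f_0,T_df_0\rangle\le\langle f,T_df\rangle\le1$ by (4) and Lemma 2.

The nonnegative variable $\log(F/L(y,f_0))$ has mean $o(nD)$. So $\log L(y,f_0)$ has mean $(1-o(1))nD$. Its variance is at most $CnD\log K=o(m^2)$, because $v\log^2\min(v,K)\le C\psi(v)\log K$ for all $v\ge0$. Hence, for each fixed $\rho>0$, with probability tending to $1$,
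$$L(y,f_0)\ge e^{(1-\rho)nD}\qquad\text{and}\qquad F\le e^{\rho nD}L(y,f_0). \tag{15}$$

Let the rule output any key $z$ that agrees with the revealed answers and satisfies $L(z,f_0)\ge e^{(1-\rho)nD}$. On the event (15), the true key qualifies. For a given $z$ with $d(y,z)\ge\delta m$, the probability that (15) holds and $z$ qualifies is at most
$$e^{-(1-2\rho)nD}\,\mathbb E_U\big[L(y,f_0)L(z,f_0)\big]\le e^{-(1-2\rho-o(1))nD},$$
by (4) and (14). There are $k^{m-\lfloor tm\rfloor}$ candidate keys. Choosing $\rho$ with $(1-2\rho)(1-t+\gamma)>1-t$ and taking a union bound proves the claim.

**(a)** Apply the claim with $t=0$, $\gamma=\varepsilon/2$ and $n_0\sim(1+\varepsilon/2)m\log k/D$ voters. The ratio $n/n_0$ is eventually at least a constant larger than $1$, so Theorem 6 applies.

**(b)** Fix $\gamma\in(0,\varepsilon)$. Enlarge the data $X$ to data $X'$ from $n'\ge n$ voters, where $n'D/(m\log k)\to1-\varepsilon+\gamma$. Let $J$ be the first $\lfloor\varepsilon m\rfloor$ questions. The claim and Fano's inequality give $H(Y\mid X',Y_J)=o(m)$. Since $I(Y;X')\le n'D$,
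$$H(Y_J\mid X')=H(Y\mid X')-H(Y\mid X',Y_J)\ge(\varepsilon-\gamma)m\log k-o(m).$$
By subadditivity and the symmetry between questions, every $j$ satisfies
$$H(Y_j\mid X)\ge H(Y_j\mid X')\ge(1-\gamma/\varepsilon)\log k-o(1).$$
Since $\gamma$ is arbitrary, $I(Y_j;X)\to0$ uniformly in $j$. For any rule, $\mathrm{kl}(\mathbb P(\hat y_j=Y_j),1/k)\le I(Y_j;X)$. Its expected accuracy therefore tends to $1/k$. □

### 10.8 Proof of Corollary 8

*Proof.* Theorem 4 handles subsequences on which $nD/m$ tends to $0$ or to $\infty$. We may therefore assume $nD=\Theta(m)$, and it suffices to show that the sequence is hidden.

Put $\alpha=s/n$, $\kappa=\mathrm{kl}(p,1/k)$ and $\ell=\log(1/\alpha)$. The hypotheses become $\alpha^2=o(D)$ and $D=o(\alpha r\kappa)$. Condition (A) follows from $\mathbb E_B|f-1|\le2\alpha$.

By (2), $\alpha r\kappa\le(1+o(1))\alpha(\ell+1)$. Hence $D=o(\alpha(\ell+1))$, so $D\to0$ and then $\alpha\to0$. We conclude that
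$$r\kappa\le(1+o(1))\ell,\qquad \log(1/D)\ge\ell/2\ \text{ eventually}.$$

To verify (B), fix $\tau>0$. Let $W=\log f_p(S)$ with $S\sim\mathrm{Bin}(r,p)$, and put $G(t)=\mathbb P(W\ge t)$. We have $\alpha f_p\le f\le1+\alpha f_p$. So for large $m$,
$$\mathbb E_B[\psi(f);f>D^{-\tau}]\le C\alpha\,\mathbb E\big[W-\ell;\ W\ge(1+\tau/3)\ell\big]. \tag{16}$$
Since $\psi(v)\ge v$ for $v\ge e^2$, we also have
$$D\ge\alpha\,G\big((1+\tau/6)\ell\big). \tag{17}$$

Pass to a subsequence on which $p$ converges. If the limit is $0$ or $1$, the largest value of $W$ is $(1+o(1))r\kappa\le(1+o(1))\ell$. The right side of (16) is then eventually zero.

Otherwise, $W$ is an affine function of $S$ whose slope is nonzero and $O(|p-1/k|)$. Its mean is $r\kappa$, and its variance is $O(r\kappa)=O(\ell)$. By Chebyshev's inequality, there is a positive integer multiple $w=\Theta(\sqrt\ell)$ of the absolute slope such that
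$$G(r\kappa-w/2)\ge3/4,\qquad G(r\kappa+w/2)\le1/4.$$
Both tails of a binomial distribution are log-concave sequences. Therefore $G(t+w)\le G(t)/3$ for all $t\ge r\kappa-w/2$.

Summing over intervals of length $w$ bounds the right side of (16) by
$$\alpha\,G\big((1+\tau/6)\ell\big)\cdot O\big(\ell\,3^{-\tau\ell/(6w)}\big).$$
By (17), this is $o(D)$. So (B) holds, and Theorem 7 applies. □
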